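\documentclass[12pt]{amsart}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ol}{\overline\lambda}
\newcommand{\om}{\overline\mu}
\newcommand{\orho}{\overline\rho}
\DeclareMathOperator{\TV}{TV}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\title[Queues in Non-Compact Interactive Random Environment]{Exact Worst-Case Convergence for $M/M/1$ Queues\\ in Non-Compact Interactive Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
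The interactive $M/M/1$ queue of Pang, Sarantsev, Belopolskaya and Suhov is studied without uniform ergodicity of the environment. The arrival and service rates satisfy $\lambda\le\ol<\om\le\mu$. Suppose that the environment is countable and that, while the queue is empty, it mixes at rate $\exp(-\gamma t^a)$, $0<a\le1$, on average over its stationary law. We prove that the joint process converges at least at rate $\exp(-(\varkappa_*-o(1))t^{a/(a+2)})$, with an explicit $\varkappa_*$. Examples show that neither the power nor the constant can be improved. For an exponentially ergodic environment the optimal guarantee is therefore $\exp(-(\varkappa_*-o(1))t^{1/3})$, with $\varkappa_*=\frac34\big(\pi^4\gamma^2(1/\ol-1/\om)\big)^{1/3}$. In contrast, when the feedback only changes the speed of one exponentially ergodic jump process or diffusion, convergence remains exponential from almost every initial state.
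\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine how slowly a queue in an interactive random environment can approach its steady state, when the environment equilibrates quickly but not uniformly in its initial state. We work with the model of Pang, Sarantsev, Belopolskaya and Suhov \cite{PSBS}. The queue length $N$ and the environment $Z$ form a Markov process with generator
$$
\mathcal Lf(n,z)=\mathcal M_zf(n,z)+\rho^{-n}(z)\mathcal A_nf(n,z).
$$
Here $\mathcal M_z$ generates an $M/M/1$ queue with rates $\lambda(z),\mu(z)$, and $\rho=\lambda/\mu$. The generators $\mathcal A_n$ act on $z$ and share an invariant law $\nu$. The stationary distribution is then proportional to $\rho^n(z)\nu(\mathrm dz)$. In the jump model of \cite{PSBS} the $\mathcal A_n$ are otherwise arbitrary. In the multiplicative model, $\mathcal A_n=\beta_n\mathcal A$.

Theorems 4.1 and 4.2 of \cite{PSBS} give exponential convergence under two conditions. First, $\lambda\le\ol<\om\le\mu$. Second, two copies of the $\mathcal A_0$-process can be coupled in a time with tail at most $\alpha e^{-\gamma t}$, where $\alpha$ does not depend on the starting points. The second condition is uniform ergodicity, which typically fails on unbounded spaces. In their concluding section, the authors ask what happens for an exponentially ergodic environment, where $\alpha$ depends on the starting points. They also ask about subgeometric rates.

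We keep the first condition and show that the two models have different answers. In the jump model, exponential convergence can be lost, even when every $\mathcal A_n$ is exponentially ergodic. The loss is limited, however, and we compute it exactly. If the $\mathcal A_0$-chain mixes at rate $e^{-\gamma t}$, on average over $\nu$, then the best bound valid for all such models is
\begin{equation}\label{eq:intro}
\exp\Big[-\Big(\frac34-o(1)\Big)\Big(\pi^4\gamma^2\Big(\frac1{\ol}-\frac1{\om}\Big)\,t\Big)^{1/3}\Big].
\end{equation}
More generally, the rate $\exp(-\gamma t^a)$ with $0<a\le1$ turns into $\exp(-(\varkappa_*-o(1))t^{a/(a+2)})$, again with the optimal constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In the multiplicative model, which includes reflected diffusions in unbounded domains, exponential ergodicity survives from almost every initial state, for all $\beta_n$ (Theorem~\ref{thm:mult}).

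The power $1/3$ has a simple explanation. An exponentially ergodic chain may contain a one-way corridor of length $L$ and stationary mass about $e^{-\gamma L}$. If the busy environment moves backwards along the corridor, the motion becomes diffusive. It then stays inside up to time $t$ with probability about $\exp(-\gamma L-ct/L^2)$, and the best $L$ has order $t^{1/3}$. The constant needs more, because a fixed corridor does not attain it. Our extremal environment carries its state into longer and rarer corridors and then back again. Correspondingly, our upper bound passes through all the spaces $L^p$, $1<p<\infty$.

\subsection{Literature review}
The closest work is \cite{PSBS} and its sequel \cite{PSS}. The sequel extends the coupling method to birth--death processes, and obtains exponential or polynomial rates according to the birth and death rates. In our examples the queue is an ordinary stable $M/M/1$ queue, and the slow convergence comes entirely from its feedback on the environment. Product forms and ergodicity criteria for a related class of interactive queues are in \cite{OKDK}.

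A geometrically ergodic non-reversible chain need not have an $L^2$ spectral gap \cite{Hag,KM}. The one-way corridors are borrowed from examples of this kind; see also \cite[Example 65]{ALPW}. Switching between exponentially ergodic dynamics can destroy stability \cite{CH}. A sum of rapidly mixing generators with a common fixed point can mix slowly, as shown for quantum spin systems in \cite{Stable}. The quadratic relation between ballistic and diffusive time scales is familiar from lifted Markov chains \cite{CLP}; for lifts in the subgeometric setting see \cite{GRW}. The balance that produces $t^{1/3}$ is the classical one from trapping problems \cite{DV}. Our decay lemma is in the spirit of weak Poincar\'e inequalities \cite{RW}, and the block argument in Section~\ref{sec:lower} follows the small deviation method of \cite{Mog}. To our knowledge, none of these works yields the rates above. The sharp $L^p$ estimate, its iteration over $p$, and the matching construction appear to be new.

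\subsection{Notation}
Let $\ZZ_+=\{0,1,\ldots\}$ and $\norm{\kappa}_{\TV}=\sup_A|\kappa(A)|$. We write $\nu(f)=\int f\dd\nu$. The letter $\pi$ denotes the number, and $\Pi$ the stationary distribution. Constants $C$ may change from line to line.

\subsection{Organization of the paper}
Section~\ref{sec:model} describes the jump model and states the two main theorems. They are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:mult} treats the multiplicative model. Three auxiliary lemmas are proved in Section~\ref{sec:app}, and Section~\ref{sec:concl} contains concluding remarks.

\section{$M/M/1$ queue in a non-compact jump environment}\label{sec:model}

\subsection{The joint process}
Let $D$ be countable, and let $\mathbf T_n=(\tau_n(z,z'))$, $n\in\ZZ_+$, be generator matrices on $D$. The chain $X=(N,Z)$ on $\ZZ_+\times D$ has the nonzero jump rates
\begin{gather*}
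R[(n,z),(n+1,z)]=\lambda(z),\qquad R[(n+1,z),(n,z)]=\mu(z),\\
R[(n,z),(n,z')]=\rho^{-n}(z)\tau_n(z,z'),\quad z'\ne z.
\end{gather*}
Denote its transition kernel by $P^t$, and that of $\mathbf T_n$ by $S_n^t$.

\begin{asmp}\label{as:inv}
Every $\mathbf T_n$ is irreducible and positive recurrent, with the same stationary law $\nu$.
\end{asmp}

\begin{asmp}\label{as:rates}
There are constants such that $0<\lambda(z)\le\ol<\om\le\mu(z)$ for all $z\in D$.
\end{asmp}

Put $\orho=\ol/\om$. The chain $X$ does not explode. Indeed, the arrival rate is bounded, and between jumps of $N$ the environment is a time change of a recurrent chain. By \cite[Theorem 2.1]{PSBS}, the stationary distribution is
$$
\Pi=\eta/\Xi,\qquad \eta(n,z)=\rho^n(z)\nu(z),\qquad \Xi=\sum_{n,z}\eta(n,z).
$$
As in \cite{PSBS}, we impose a mixing condition on $\mathbf T_0$ only.

\begin{asmp}\label{as:mix}
For some $a\in(0,1]$ and $\alpha,\gamma>0$,
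$$
b(t):=\sum_{z\in D}\nu(z)\norm{S_0^t(z,\cdot)-\nu}_{\TV}\le\alpha e^{-\gamma t^a},\quad t\ge0.
$$
\end{asmp}

\begin{rmk}
For $a=1$, this follows from the coupling bound of \cite{PSBS} with a $\nu\otimes\nu$-integrable factor $\alpha(z_1,z_2)$. Every exponentially ergodic $\mathbf T_0$ satisfies it with $a=1$ and some $\gamma>0$, by \cite{NT}.
\end{rmk}

\subsection{Main statements}
Define
$$
\theta=\frac a{a+2},\qquad \Delta=\frac1{\ol}-\frac1{\om},\qquad \Lambda(q)=4\pi^2\Delta\,q(1-q),
$$
and let $\varkappa_*>0$ be given by
\begin{equation}\label{eq:kappa}
\varkappa_*^{1+a/2}=\Big(1+\frac a2\Big)\gamma\int_0^1\Big(\frac{\Lambda(q)}\theta\Big)^{a/2}\dd q.
\end{equation}
For $a=1$ we get $\theta=1/3$ and $\varkappa_*=\frac34(\pi^4\gamma^2\Delta)^{1/3}$, as in \eqref{eq:intro}.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:inv}--\ref{as:mix}, for every $x\in\ZZ_+\times D$,
$$
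\limsup_{t\to\infty}t^{-\theta}\log\norm{P^t(x,\cdot)-\Pi}_{\TV}\le-\varkappa_*.
$$
\end{thm}

\begin{thm}\label{thm:lower}
Fix $a\in(0,1]$, $\gamma>0$, $0<\ol<\om$ and $\ep_0>0$. There is a model satisfying Assumptions~\ref{as:inv}--\ref{as:mix} for some $\alpha$, with $\lambda\equiv\ol$ and $\mu\equiv\om$, which has the following properties.

{\rm(a)} For every $n$ there are $\gamma_n>0$ and $W_n\in L^1(\nu)$, with $\gamma_0=\gamma$, such that
$$
\norm{S_n^t(z,\cdot)-\nu}_{\TV}\le W_n(z)e^{-\gamma_nt^a},\quad z\in D,\ t\ge0.
$$

{\rm(b)} For every $x\in\ZZ_+\times D$,
$$
\limsup_{t\to\infty}t^{-\theta}\log\norm{P^t(x,\cdot)-\Pi}_{\TV}\ge-\varkappa_*-\ep_0.
$$
\end{thm}

Thus, for all values of $a,\gamma,\ol,\om$, the supremum of the upper limit over admissible models is exactly $-\varkappa_*$. For $a=1$, every $\mathbf T_n$ in Theorem~\ref{thm:lower} is exponentially ergodic, but the joint process is not. In particular, \cite[Theorem 4.2]{PSBS} does not extend to exponentially ergodic environments.

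\section{The guaranteed rate of convergence}\label{sec:upper}

\subsection{A brief summary of the method}
Let $\norm\cdot_p$ be the norm of $L^p(\eta)$. Suppose that $\norm{P^tf}_p$ decays slowly. Then $|P^tf|^{p/2}$, evaluated at $n=0$ along a path of the idle environment, must vary slowly. On the other hand, mixing forces it to decorrelate. Comparing the two effects gives a sharp decay rate in $L^p$, conditional on a bound in $L^r$ for some $r>p$. We then iterate from $p$ near $\infty$ to $p$ near $1$.

We use Fej\'er's inequality \cite{Fejer}: if $\Gamma_0+2\sum_{k=1}^{m-1}\Gamma_k\cos k\vartheta\ge0$ for all real $\vartheta$, then
\begin{equation}\label{eq:fejer}
\Gamma_1\le\Gamma_0\cos\frac\pi{m+1}.
\end{equation}

\subsection{A sharp decay estimate in $L^p$}

\begin{lemma}\label{lem:decay}
Let $1<p<r<\infty$ and $\ep\in(0,1)$. There exist $K,L_0,\delta_0>0$ with the following property. If $L\ge L_0$, and $f$ is bounded with $\Pi(f)=0$ and
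$$
b(L)^{1/p-1/r}\norm f_r\le\delta_0\norm f_p,
$$
then
$$
\norm{P^{KL}f}_p\le\exp\big(-(1-\ep)\Lambda(1/p)K/L\big)\norm f_p.
$$
\end{lemma}

\begin{proof}
Choose an integer $m\ge2$ such that
\begin{equation}\label{eq:m}
2m^2\Big(1-\cos\frac\pi{m+1}\Big)(1-\orho)-\frac2m>(1-\ep)\pi^2(1-\orho),
\end{equation}
and let $K=m^2$. Suppose that no $L_0,\delta_0$ work. Then there is a sequence of pairs $(L,f)$ with $L\to\infty$, $\norm f_p=1$, and
\begin{equation}\label{eq:contra}
b(L)^{1-p/r}\norm f_r^p\to0,\qquad J:=1-\norm{P^{KL}f}_p^p\le(1-\ep)\,p\Lambda(1/p)K/L.
\end{equation}
All limits below are taken along this sequence. We proceed in five steps.

\smallskip
{\it Step 1. Dissipation.} Put $h_t=P^tf$, $F_t=|h_t|^{p/2}$, $\phi(u)=|u|^p$, and
$$
\mathcal B(u,v)=\phi(v)-\phi(u)-\phi'(u)(v-u)\ge0.
$$
The backward equation $\partial_th_t=\mathcal Lh_t$ holds pointwise. Apply Dynkin's formula to $\phi(h_{KL-s}(X(s)))$, with $X$ stationary and stopped on leaving a finite set. Let this set increase to the whole space. By bounded and monotone convergence,
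$$
J=\int_0^{KL}I(t)\dd t,\qquad I(t):=\sum_{x\ne y}\eta(x)R[x,y]\,\mathcal B(h_t(x),h_t(y)).
$$
Applying Cauchy--Schwarz to $\int_u^v|s|^{p/2-1}\dd s$ gives the Stroock--Varopoulos inequality
$$
\mathcal B(u,v)+\mathcal B(v,u)\ge\frac{4(p-1)}p\big(|v|^{p/2}-|u|^{p/2}\big)^2.
$$
Since $\eta(n,z)\lambda(z)=\eta(n+1,z)\mu(z)$, it follows that
\begin{equation}\label{eq:SV}
\mathcal E(t):=\sum_{n,z}\eta(n,z)\lambda(z)\big(F_t(n+1,z)-F_t(n,z)\big)^2\le\frac p{4(p-1)}I(t).
\end{equation}

Let $d=L/m$ and $M=Km$. By averaging over $t_1\in[0,d]$, we can choose times $t_j=t_1+(j-1)d$, $1\le j\le M$, such that $\sum_jI(t_j)\le J/d\to0$. Let $Y$ be a stationary chain with generator $\mathbf T_0$, and set
$$
\zeta_j=F_{t_j}\big(0,Y(KL-t_j)\big).
$$

\smallskip
{\it Step 2. Second moments.} We claim that
\begin{equation}\label{eq:second}
1-\orho-o(1)\le\EE\zeta_j^2\le1.
\end{equation}
The upper bound holds because $\eta(0,\cdot)=\nu$ and $\norm{h_t}_p\le1$. For the lower bound, fix $z$ and a bounded sequence $(v_n)$ with $v_0=0$. The triangle inequality gives
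$$
\Big(\sum_n\rho^n\lambda\,(v_{n+1}-v_n)^2\Big)^{1/2}\ge(\sqrt\mu-\sqrt\lambda)\Big(\sum_n\rho^nv_n^2\Big)^{1/2}.
$$
Take $v_n=F_{t_j}(n,z)-F_{t_j}(0,z)$ and use $\mathcal E(t_j)\to0$. Then $F_{t_j}$ is within $o(1)$, in $L^2(\eta)$, of the function $(n,z)\mapsto F_{t_j}(0,z)$. The first function has squared norm at least $1-J\to1$. The second has squared norm at most $\EE\zeta_j^2/(1-\orho)$. This proves \eqref{eq:second}.

\smallskip
{\it Step 3. Decorrelation.} For each fixed $x$, the values $h_{t_j}(x)$ are bounded by $\eta(x)^{-1/p}$. Since $I(t_j)\to0$ and $\phi$ is strictly convex, $h_{t_j}(x)-h_{t_j}(y)\to0$ whenever $R[x,y]>0$. By irreducibility, this holds for all $x,y$. The functions $h_{t_j}$ have mean zero and are bounded in $L^p$, hence uniformly integrable. Therefore $h_{t_j}\to0$ pointwise. Together with $\EE\zeta_j^2\le1$, this gives $\EE\zeta_j\to0$.

Let $|i-j|\ge m$, and let $Q$ be the joint law of the two states of $Y$ that appear in $\zeta_i$ and $\zeta_j$. The measure $(Q-\nu\otimes\nu)_+$ has mass at most $b(L)$, since $b$ is nonincreasing. Its marginals are at most $\nu$. By H\"older's inequality, $\norm{h_t}_r\le\norm f_r$, and \eqref{eq:contra},
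\begin{equation}\label{eq:decor}
\EE\zeta_i\zeta_j\le\EE\zeta_i\,\EE\zeta_j+b(L)^{1-p/r}\norm f_r^p\to0.
\end{equation}

\smallskip
{\it Step 4. Increments.} We prove that
\begin{equation}\label{eq:incr}
\sum_{j<M}\EE(\zeta_{j+1}-\zeta_j)^2\le\frac{p\ol}{4(p-1)}\,dJ+o(1).
\end{equation}
Fix $j$ and $\delta\in(0,1)$. Shift time so that $\zeta_{j+1}=F_{t_{j+1}}(0,Y(0))$ and $\zeta_j=F_{t_j}(0,Y(d))$. Condition on $Y(0)$, put $w=\zeta_{j+1}^2$, and define
$$
\Phi(u)=\big(\sqrt{u+\delta w}-\sqrt{w+\delta w}\big)^2,\quad u\ge0.
$$
For $w=0$ this is $\Phi(u)=u$. Direct differentiation gives
\begin{equation}\label{eq:Phi}
|\Phi'(u)|+u|\Phi''(u)|\le C_\delta,\qquad \sqrt u\,|\Phi'(u)|\le\sqrt{\Phi(u)},
\end{equation}
where $C_\delta$ does not depend on $w$. The function $\Psi=\Phi\circ\phi$ has an absolutely continuous derivative. Since $(\phi')^2=\frac p{p-1}\phi\phi''$, we have $|\Psi''|\le C_\delta\phi''$ after enlarging $C_\delta$. Hence
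\begin{equation}\label{eq:Psi}
|\Psi(v)-\Psi(u)-\Psi'(u)(v-u)|\le C_\delta\,\mathcal B(u,v).
\end{equation}

For $s\in[0,d]$ write $t=t_{j+1}-s$, and let
$$
u_z=h_t(0,z),\quad v_z=h_t(1,z),\quad e_z=F_t(1,z)-F_t(0,z),\quad G(s,z)=\Psi(u_z).
$$
The backward equation at level $0$ yields
$$
(\partial_s+\mathbf T_0)G=\sum_{z'\ne z}\tau_0(z,z')\big[\Psi(u_{z'})-\Psi(u_z)-\Psi'(u_z)(u_{z'}-u_z)\big]-\lambda(z)\Psi'(u_z)(v_z-u_z).
$$
Moreover,
$$
\Psi'(u_z)(v_z-u_z)=\Phi'(|u_z|^p)\big[2|u_z|^{p/2}e_z+e_z^2-\mathcal B(u_z,v_z)\big].
$$
By \eqref{eq:Phi} and \eqref{eq:Psi},
$$
(\partial_s+\mathbf T_0)G\le2\sqrt G\,\lambda(z)|e_z|+C_\delta\Big[\sum_{z'\ne z}\tau_0(z,z')\mathcal B(u_z,u_{z'})+\lambda(z)\mathcal B(u_z,v_z)+\lambda(z)e_z^2\Big].
$$
The last bracket does not involve $w$, and its $\nu$-average is at most $I(t)+\mathcal E(t)\le CI(t)$. Also, $\nu(\lambda^2e^2)\le\ol\,\mathcal E(t)$.

Apply Dynkin's formula, localized as in Step 1, and then average over $Y(0)$. The function $g(s)=\EE G(s,Y(s))$ vanishes at $s=0$ and satisfies
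$$
g(s)\le C_\delta J+2\int_0^s\sqrt{g(s')}\,\big(\ol\,\mathcal E(t_{j+1}-s')\big)^{1/2}\dd s'.
$$
Differentiating the square root of the right-hand side, we obtain
$$
\sqrt{g(d)}\le\sqrt{C_\delta J}+\int_{t_j}^{t_{j+1}}\big(\ol\,\mathcal E(t)\big)^{1/2}\dd t.
$$
Finally, $|\sqrt u-\sqrt w|\le\sqrt{\Phi(u)}+\sqrt{\delta w}$ and $\EE w\le1$. Thus
$$
\big(\EE(\zeta_{j+1}-\zeta_j)^2\big)^{1/2}\le\sqrt\delta+\sqrt{C_\delta J}+\Big(\ol\,d\int_{t_j}^{t_{j+1}}\mathcal E(t)\dd t\Big)^{1/2}.
$$
Here $J\to0$, the last term is bounded by \eqref{eq:contra} and \eqref{eq:SV}, and $\delta$ is arbitrary. Squaring, summing over $j$, and using \eqref{eq:SV} proves \eqref{eq:incr}.

\smallskip
{\it Step 5. Conclusion.} Pass to a subsequence along which $\sum_{j=1}^{M-k}\EE\zeta_j\zeta_{j+k}$ has a limit $\Gamma_k$ for each $0\le k<M$. By \eqref{eq:second} and \eqref{eq:decor}, $\Gamma_0\ge M(1-\orho)$ and $\Gamma_k=0$ for $k\ge m$. Further,
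$$
\Gamma_0+2\sum_{k=1}^{m-1}\Gamma_k\cos k\vartheta=\lim\EE\Big|\sum_j\zeta_je^{\mathrm ij\vartheta}\Big|^2\ge0.
$$
So \eqref{eq:fejer} applies, and
$$
\liminf\sum_{j<M}\EE(\zeta_{j+1}-\zeta_j)^2\ge2(\Gamma_0-\Gamma_1)-2\ge2M(1-\orho)\Big(1-\cos\frac\pi{m+1}\Big)-2.
$$
Multiply by $m/K$, and use \eqref{eq:incr}, \eqref{eq:m} and $(1-\orho)/\ol=\Delta$. This gives
$$
\liminf\frac{LJ}K>(1-\ep)\frac{4(p-1)}p\,\pi^2\Delta=(1-\ep)\,p\Lambda(1/p),
$$
which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For $q\in(0,1)$ and $c\ge0$, say that $\mathsf H(q,c)$ holds if there is a $C$ such that
$$
\norm{P^tf}_{1/q}\le Ce^{-ct^\theta}\quad\text{for all }t\ge0\text{ and all }f\text{ with }|f|\le1,\ \Pi(f)=0.
$$
Clearly $\mathsf H(q,0)$ holds for every $q$.

\smallskip
{\it Step 1.} Let $0<q'<q<1$ and $0\le c'<c$. We show that $\mathsf H(q',c')$ implies $\mathsf H(q,c)$ whenever
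\begin{equation}\label{eq:step}
(c-c')\,c^{a/2}<\gamma(q-q')\big(\Lambda(q)/\theta\big)^{a/2}.
\end{equation}
By \eqref{eq:step}, there are $\kappa>0$ and $\ep\in(0,1)$ with
$$
\gamma\kappa^a(q-q')>c-c',\qquad \theta c\kappa^2<(1-\ep)\Lambda(q).
$$
Take $K,L_0,\delta_0$ from Lemma~\ref{lem:decay}, with $p=1/q$ and $r=1/q'$. Starting from a large $t_0$, define
$$
L_i=\kappa t_i^{1/(a+2)},\qquad t_{i+1}=t_i+KL_i,\qquad v_i=e^{ct_i^\theta}\norm{P^{t_i}f}_p.
$$
By concavity, $c(t_{i+1}^\theta-t_i^\theta)\le\theta c\kappa^2K/L_i$. This is at most $\log2$ for large $t_0$, so $v_i<1$ implies $v_{i+1}\le2$.

If $v_i\ge1$, then Assumption~\ref{as:mix} and $\mathsf H(q',c')$ give
$$
b(L_i)^{q-q'}\frac{\norm{P^{t_i}f}_r}{\norm{P^{t_i}f}_p}\le C\exp\big(-[\gamma\kappa^a(q-q')-c+c']\,t_i^\theta\big)\le\delta_0,
$$
for $t_0$ large and independent of $f$. Lemma~\ref{lem:decay}, applied to $P^{t_i}f$, then yields $v_{i+1}\le v_i$. Hence $v_i\le\max(v_0,2)$ for all $i$. Since $\norm{P^tf}_p$ is nonincreasing in $t$, we get $\mathsf H(q,c)$.

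\smallskip
{\it Step 2.} Define $\psi$ by
$$
\psi(q)^{1+a/2}=\Big(1+\frac a2\Big)\gamma\int_0^q\big(\Lambda(s)/\theta\big)^{a/2}\dd s.
$$
Then $\psi(0)=0$, $\psi(1)=\varkappa_*$, and $\psi^{a/2}\psi'=\gamma(\Lambda/\theta)^{a/2}$. Fix $\ep\in(0,1/2)$ and a partition $\ep=q_0<\dots<q_l=1-\ep$. Put $c_j=(1-\ep)(\psi(q_j)-\psi(q_0))\le\psi(q_j)$.

The derivative $\psi'$ is continuous and positive on $[\ep,1-\ep]$. For a fine partition we therefore have $c_j-c_{j-1}<(q_j-q_{j-1})\psi'(q_j)$, so \eqref{eq:step} holds at each step. By induction, $\mathsf H(q_l,c_l)$ holds. Taking $f=1_A-\Pi(A)$ gives
$$
\norm{P^t(x,\cdot)-\Pi}_{\TV}\le C\eta(x)^{-q_l}e^{-c_lt^\theta}.
$$
As $\ep\to0$ we have $c_l\to\varkappa_*$, which completes the proof. \qed

\section{Environments attaining the rate}\label{sec:lower}

\subsection{A brief summary of the construction}
The environment consists of a central state $o$ and finite sets $D_k$. Each $D_k$ discretizes a measure-preserving flow in three coordinates $(u,y,v)$. The coordinate $u$ is a slow clock. The coordinate $y$ is the position along a corridor; it increases when the queue is empty and decreases otherwise. The coordinate $v$ measures how rare the corridor is. With the queue length frozen, the flow leaves $D_k$ in time of order $k$. In the joint process it stays for a time of order $k^{a+2}$, with probability about $\exp(-\varkappa_*k^a)$.

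Throughout this section $\lambda=\ol$ and $\mu=\om$. Thus $N$ is an autonomous $M/M/1$ queue, with generator $\mathcal M$.

\subsection{Velocities and corridor widths}
Fix $\omega\in(0,1)$. Let $\chi(n)=\omega^n/(\lambda(1-\omega))$ and $\sigma=-\mathcal M\chi$, so that
$$
\sigma(0)=1,\qquad \sigma(n)=-\omega^{n-1}(\rho^{-1}-\omega)<0,\quad n\ge1.
$$
The process $\chi(N(t))+\int_0^t\sigma(N(s))\dd s$ is a martingale with bounded jumps. Its predictable quadratic variation has stationary rate
$$
2\sum_n(1-\rho)\rho^n\lambda\big(\chi(n+1)-\chi(n)\big)^2=2\tilde\Delta,\qquad \tilde\Delta:=\frac\Delta{1-\rho\omega^2}.
$$
The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives
\begin{equation}\label{eq:fclt}
\Big(\frac1k\int_0^{k^2s}\sigma(N(t))\dd t\Big)_{s\ge0}\Rightarrow\sqrt{2\tilde\Delta}\,B,\quad k\to\infty,
\end{equation}
where $B$ is a standard Brownian motion. This holds for any initial values $N(0)\le k$, since the queue then empties in time $O(k)$ in probability.

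Let $\tilde\Lambda$ and $\tilde\varkappa$ be $\Lambda$ and $\varkappa_*$ with $\Delta$ replaced by $\tilde\Delta$. For $q\in[0,1]$ define
$$
w=\Big(\frac{\tilde\Lambda(q)}{\theta\tilde\varkappa}\Big)^{1/2},\qquad \ell=\gamma w^a,\qquad u(q)=\frac a{2\theta\tilde\varkappa}\int_q^1\ell\dd q.
$$
By \eqref{eq:kappa}, $\int_0^1\ell\dd q=\tilde\varkappa/(1+a/2)$. So $u$ is a decreasing bijection of $[0,1]$. From now on we regard $q,w,\ell$ as functions of $u$. They are smooth on $(0,1)$, and $\ell(u)\to0$ as $u\to0$. Put
$$
e(u)=\frac{\pi^2\tilde\Delta}{w^2}=\frac{\theta\tilde\varkappa}{4q(1-q)},\qquad \mathcal C(u)=4q^2e(u).
$$
Using $\mathrm dq/\mathrm du=-2\theta\tilde\varkappa/(a\ell)$, we find
\begin{equation}\label{eq:profile}
\ell'(u)=4(2q-1)e(u),\qquad \int_0^1\mathcal C(u)\dd u=\frac a2\int_0^1\frac q{1-q}\,\ell\dd q=\Big(1+\frac a2\Big)\int_0^1\ell\dd q=\tilde\varkappa.
\end{equation}
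The middle equality for the integral is the recurrence for the beta function. Finally, define the drift
$$
g(u,y)=2\tilde\Delta(2q-1)\frac\pi w\tan\frac{\pi y}w,\quad |y|<\frac w2.
$$
Fix $\ep\in(0,1/10)$, and let $U=[\ep,1-\ep]$ and $y_0=\frac14\min_Uw$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:block}
There exist $H>0$ and $\delta\in(0,1/8)$ with the following property. Let $u\in U$, and let $\xi$ solve $\mathrm d\xi=g(u,\xi)\dd s+\sqrt{2\tilde\Delta}\dd B$ with $|\xi(0)|\le y_0$. Then the event
\begin{equation}\label{eq:block}
\max_{s\le H}|\xi(s)|<\Big(\frac12-2\delta\Big)w(u),\quad |\xi(H)|<y_0,\quad \Big|\int_0^H\partial_yg(u,\xi(s))\dd s-H\ell'(u)\Big|<\ep H
\end{equation}
has probability at least $2\exp(-H(\mathcal C(u)+\ep))$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
We proceed in five steps.

\smallskip
{\it Step 1. The flows.} Define subsets of $\RR^3$ by
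\begin{align*}
\Omega&=\{\ep<u<1-\ep,\ |y|<(\tfrac12-\delta)w(u),\ \ep<v-\ell(u)<7\ep\},\\
\Omega_0&=\{2\ep\le u\le3\ep,\ |y|\le y_0,\ 3\ep\le v-\ell(u)\le5\ep\}.
\end{align*}
Extend $g$ from $\{u\in U,\ |y|\le(\frac12-\delta)w(u)\}$ to a smooth compactly supported function on $\RR^2$. For integers $k\ge1$ and $n\ge0$, consider the vector field
$$
V_{k,n}(u,y,v)=\Big(\frac1{k^{a+2}},\ \frac{\sigma(n)}k+\frac{g(u,y)}{k^2},\ \frac{\partial_yg(u,y)}{k^{a+2}}\Big).
$$
These fields are bounded and Lipschitz, uniformly in $k$ and $n$. They satisfy
\begin{equation}\label{eq:div}
\operatorname{div}\big(e^{-k^av}V_{k,n}\big)=e^{-k^av}\big(k^{-2}\partial_yg-k^ak^{-a-2}\partial_yg\big)=0.
\end{equation}

\smallskip
{\it Step 2. Survival of the flow driven by the queue.} Let $\Upsilon=(u,y,v)$ solve $\dot\Upsilon=V_{k,N(t)}(\Upsilon)$, and put $t_k=(1-5\ep)k^{a+2}$. We claim that there is a $\delta'>0$ such that, uniformly over $\Upsilon(0)\in\Omega_0$ and with $N(0)=0$,
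\begin{equation}\label{eq:surv}
\PP\big(\operatorname{dist}(\Upsilon(t),\Omega^c)\ge\delta'\text{ for all }t\le t_k\big)\ge\exp\big(-k^a(\tilde\varkappa+\ep+o(1))\big).
\end{equation}

Consider a time block of length $Hk^2$. During the block, $u$ increases by $Hk^{-a}$. The coordinate $v$ moves by $O(k^{-a})$, and its total increment is $k^{-a}\int_0^H\partial_yg\dd s$, where $s=t/k^2$. Suppose that the initial values of $(u,y)$ converge and that $N\le k$ initially. By \eqref{eq:fclt} and the Lipschitz property of $g$, the process $y(k^2\cdot)$ converges weakly to the diffusion of Lemma~\ref{lem:block}. Also, $N\le k$ at the end of the block with probability tending to $1$.

The conditions in \eqref{eq:block} are open. The portmanteau theorem and compactness therefore give the following for all large $k$. From any initial state with $u\in U$, $|y|\le y_0$ and $N\le k$, with probability at least $\exp(-H(\mathcal C(u)+\ep))$:
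\begin{itemize}
\item $|y|<(\frac12-2\delta)w(u)$ throughout the block, where $u$ is the initial value;
\item $|y|\le y_0$ and $N\le k$ at the end of the block;
\item the increment of $v$ differs from $Hk^{-a}\ell'(u)$ by at most $\ep Hk^{-a}$.
\end{itemize}

Use this for $\lceil(1-5\ep)k^a/H\rceil$ consecutive blocks. If all of them succeed, then $u$ stays in $[2\ep,1-2\ep+o(1)]$, and $v-\ell(u)$ changes by at most $\ep+o(1)$. Hence $\Upsilon$ stays at a fixed positive distance from $\Omega^c$. By the Markov property, the probabilities multiply. The resulting exponent is a Riemann sum, and \eqref{eq:profile} gives \eqref{eq:surv}.

\smallskip
{\it Step 3. Discretization.} For each $k$, divide $\RR^3$ into closed cubes of side $1/M$, where $M=M_k$ is chosen below. For cubes $Q,Q'$ with a common face, let $\mathbf n$ be the unit normal from $Q$ to $Q'$, and set
$$
\mathsf m(Q)=\int_Qe^{-k^av},\qquad \Phi_n(Q,Q')=\int_{Q\cap Q'}(V_{k,n}\cdot\mathbf n)_+\,e^{-k^av}\dd S.
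$$
When the queue length is $n$, let the cube jump from $Q$ to $Q'$ at rate $\Phi_n(Q,Q')/\mathsf m(Q)$. By \eqref{eq:div} and the divergence theorem, the total fluxes into and out of each cube agree.

For fixed $k$, the centre of the cube makes jumps of size $1/M$ at total rate $O(M)$. Its mean velocity is $V_{k,n}+O(1/M)$, uniformly in $n$ and in space. Its martingale part thus has variance $O(1/M)$ on bounded time intervals. Doob's and Gronwall's inequalities give the usual fluid approximation:

\smallskip
\noindent(F) {\it Fix $k$ and a time horizon, and condition on the path of the queue. As $M\to\infty$, the maximal distance between the centre and the flow tends to $0$ in probability. This is uniform over queue paths, over initial cubes, and over starting points of the flow in the initial cube.}
\smallskip

Let $D_k$ be the finite set of cubes contained in $\Omega$, and let $\tau$ be the exit time from $D_k$. For all $k$ beyond some $k_0$, we choose $M_k$ so that two properties hold.

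The first property concerns survival. By \eqref{eq:surv} and (F), we can ensure that every cube $Q$ meeting $\Omega_0$ lies in $D_k$ and satisfies
\begin{equation}\label{eq:surv2}
\PP_{(0,Q)}(\tau>t_k)\ge\tfrac12\exp\big(-k^a(\tilde\varkappa+\ep+o(1))\big).
\end{equation}

The second property concerns exit with the queue length frozen at $n$. Consider the finitely many $n$ with $|\sigma(n)|\ge k^{-1/2}$. Start the flow of $V_{k,n}$ at $(u,y,v)\in\Omega$, and run it for time $kw(u)/|\sigma(n)|=O(k^{3/2})$. Then $u$ changes by $o(1)$, while $y$ changes by $(1+o(1))w(u)$. The width of $\Omega$ is only $(1-2\delta)w(u)$, so the flow ends at a fixed positive distance from $\Omega$.

By (F), the chain has left $D_k$ by this time, except with a probability $\ep_k$ that we can make as small as we wish. Repeating the estimate after each failure, and using subadditivity of $t^a$, we get
\begin{equation}\label{eq:exit}
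\EE^{(n)}_Q\,e^{\gamma(|\sigma(n)|\tau)^a}\le e^{k^a\ell(u)}\sum_{j\ge0}\big(\ep_k\,e^{k^a\max\ell}\big)^j\le2e^{k^a\ell(u)}
\end{equation}
for all $Q\in D_k$ and $(u,y,v)\in Q$. Here $\EE^{(n)}$ refers to the frozen queue length.

\smallskip
{\it Step 4. The environment, and proof of {\rm(a)}.} Let $D$ be the disjoint union of the sets $D_k$, $k\ge k_0$, and one further state $o$. Merge all cubes outside $D_k$, for all $k$, into $o$, adding up their fluxes to and from each $Q\in D_k$. Give $o$ a mass $\mathsf m(o)$, chosen below, and define
$$
\tau_n(z,z')=\rho^n\,\Phi_n(z,z')/\mathsf m(z),\quad z\ne z',\qquad \nu=\mathsf m/\mathsf m(D).
$$
In the joint process, the factor $\rho^{-n}$ restores the rates of Step 3.

Since $v>\ep$ on $\Omega$, we have $\mathsf m(D_k)\le Ce^{-\ep k^a}$. The boundary of $\Omega$ is piecewise smooth, so it meets $O(M_k^2)$ cubes. Hence the flux from $o$ into $D_k$ is also at most $Ce^{-\ep k^a}$. Thus $\mathsf m(D)$ and the total rate out of $o$ are finite.

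The first component of $V_{k,n}$ is positive. So every cube leads to $o$ and is reached from $o$, and $\mathbf T_n$ is irreducible. Each excursion from $o$ stays in one finite set $D_k$, so $\mathbf T_n$ is recurrent. The fluxes balance at every cube and, by summation, at $o$. Assumption~\ref{as:inv} follows.

Now $\tau$ is the hitting time of $o$. By \eqref{eq:exit}, whenever $|\sigma(n)|\ge k^{-1/2}$,
$$
\sum_{Q\in D_k}\mathsf m(Q)\,\EE^{(n)}_Qe^{\gamma(|\sigma(n)|\tau)^a}\le2\int_\Omega e^{-k^a(v-\ell(u))}\le Ce^{-\ep k^a}.
$$
For $n=0$ this covers all $k$. For any other $n$ it covers all but finitely many $k$, and exit times from finite sets have exponential tails. So there are $\gamma_n>0$, with $\gamma_0=\gamma$, such that the functions $W_n(z)=\EE_ze^{\gamma_n\tau^a}$, computed for the chain $\mathbf T_n$, are $\mathsf m$-summable. They do not depend on $\mathsf m(o)$.

Choose $\mathsf m(o)=2\sum_{z\ne o}\mathsf m(z)W_0(z)$, which strictly exceeds $2\sum_{z\ne o}\mathsf m(z)$. By dominated convergence, we can decrease each $\gamma_n$ with $n\ge1$ until $\sum_{z\ne o}\mathsf m(z)W_n(z)\le\mathsf m(o)/2$. Lemma~\ref{lem:hub} in the Appendix now gives (a), and hence Assumption~\ref{as:mix}.

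\smallskip
{\it Step 5. Proof of {\rm(b)}.} Fix $x=(n,z)$, and let $\tau_x$ be its hitting time. For large $k$ we have $z\notin D_k$. Put $\ell_\ep=\max_{[0,3\ep]}\ell$. The states $(0,Q)$ with $Q\in D_k$ meeting $\Omega_0$ have total $\Pi$-mass at least $C^{-1}\exp(-k^a(\ell_\ep+5\ep))$. Combining this with \eqref{eq:surv2},
$$
\PP_\Pi(\tau_x>t_k)\ge\exp\big(-k^a(\tilde\varkappa+\ell_\ep+6\ep+o(1))\big).
$$
Since $k^a=(1-5\ep)^{-\theta}t_k^\theta$, Lemma~\ref{lem:hit} in the Appendix yields
$$
\limsup_{t\to\infty}t^{-\theta}\log\norm{P^t(x,\cdot)-\Pi}_{\TV}\ge-(1-5\ep)^{-\theta}(\tilde\varkappa+\ell_\ep+6\ep).
$$
The right-hand side tends to $-\tilde\varkappa$ as $\ep\to0$, and $\tilde\varkappa\to\varkappa_*$ as $\omega\to0$. Choosing first $\omega$ and then $\ep$ small proves (b). \qed

\section{$M/M/1$ queue in a multiplicative environment}\label{sec:mult}

The examples above use busy dynamics that undo the idle dynamics. This cannot happen when all the environment generators are proportional.

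Let $D$ be countable or a closed subset of $\RR^d$. Let $Y$ be a c\`adl\`ag strong Markov process on $D$, with generator $\mathcal A$, kernel $S^t$ and invariant probability $\nu$. For example, $Y$ may be a reflected jump-diffusion in an unbounded domain. Take $\beta_n>0$ with $\beta_0=1$, and measurable rates $\lambda,\mu$. The joint process with generator $\mathcal M_z+\beta_n\rho^{-n}(z)\mathcal A$ is given by the time change
$$
Z(t)=Y(\Theta(t)),\qquad \Theta(t)=\int_0^t\beta_{N(s)}\,\rho^{-N(s)}(Z(s))\dd s.
$$
The queue is driven by Poisson noise independent of $Y$. Its arrivals are obtained by thinning a Poisson process of rate $\ol$. We take as given that this process is well defined and has the invariant law $\Pi(n,\mathrm dz)=\Xi^{-1}\rho^n(z)\nu(\mathrm dz)$, as in \cite[Theorems 2.1 and 3.1]{PSBS}.

\begin{thm}\label{thm:mult}
In this setting, suppose that Assumption~\ref{as:rates} holds and that $\norm{S^t(z,\cdot)-\nu}_{\TV}\le C(z)e^{-\gamma t}$ for all $z$ and $t$, where $\gamma>0$ and $C(z)<\infty$. Then there is a $\varkappa>0$ such that, for $\Pi$-almost every $x$ and some $C'(x)<\infty$,
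$$
\norm{P^t(x,\cdot)-\Pi}_{\TV}\le C'(x)e^{-\varkappa t},\quad t\ge0.
$$
\end{thm}

\begin{proof}
{\it Step 1. Regeneration of $Y$.} There are $t_0,\ep_0>0$, a probability $\varphi$, and a set of positive $\nu$-measure on which $S^{t_0}(z,\cdot)\ge\ep_0\varphi$ \cite[Chapter 5]{MT}. Invariance of $\nu$ gives $\varphi\le C\nu$. By restricting $\varphi$, we may assume that $\rho\ge r$ holds $\varphi$-almost everywhere, for some $r\in(0,1)$.

Wait an independent time uniform on $[0,1]$, and then apply Nummelin splitting to the $t_0$-skeleton. This gives a randomized stopping time $\varsigma$ with an absolutely continuous law, such that $Y(\varsigma)\sim\varphi$ independently of $\varsigma$. For a geometrically ergodic chain, the regeneration time has an exponential moment under the stationary law; see \cite{NT} and \cite[Chapter 15]{MT}. Thus $W(z):=\EE_ze^{\gamma_1\varsigma}$ is $\nu$-integrable for some $\gamma_1>0$.

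\smallskip
{\it Step 2. One round.} Start $X$ at $(n,z)$ with $W(z)<\infty$. Let $T_1=\Theta^{-1}(\varsigma)$, and let $T_2$ be the first time $t\ge T_1$ with $N(t)=0$. Call $[0,T_2]$ a round. Choose $c\in(1,1/\orho)$ with $k:=\om(1-1/c)\le\gamma_1$, and put $m=k-\ol(c-1)>0$. Then
$$
\mathcal M_zc^n\le(-m+k1_{\{n=0\}})\,c^n.
$$
Let $I(t)$ be the idle time up to $t$. Since $\beta_0=1$, we have $I(T_2)=I(T_1)\le\varsigma$. Conditionally on $(Y,\varsigma)$, the processes $c^{N(t)}e^{mt-kI(t)}$ and $c^{N(t)}-kI(t)$ are local supermartingales. Optional stopping and Jensen's inequality give
\begin{equation}\label{eq:round}
\EE e^{mT_2}\le c^nW(z),\qquad \EE e^{m(T_2-T_1)}\le\EE c^{N(T_1)}\le c^n+\log W(z).
\end{equation}

Next, let $\tau_0$ be the first time at which the queue is empty, and let $G(x)=\EE_x[e^{-m\tau_0}W(Z(\tau_0))]$. If the queue is initially nonempty, then $\tau_0$ is the time of a jump from $1$ to $0$. Summing over all such jumps and using stationarity,
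$$
\Pi(G)\le\nu(W)+\EE_\Pi\int_0^\infty e^{-mt}\mu(Z(t))W(Z(t))1_{\{N(t)=1\}}\dd t\le(1+\ol/m)\,\nu(W)<\infty.
$$
Since $Z(T_1)\sim\varphi$, we have $r^j\,\PP(N(T_1)=j,\ Z(T_1)\in\mathrm dy)\le C\,\Pi(j,\mathrm dy)$. By the Markov property at $T_1$, the variable
$$
\Gamma=r^{N(T_1)}e^{-m(T_2-T_1)}W(Z(T_2))
$$
satisfies $\EE\Gamma\le C\,\Pi(G)$, uniformly in $(n,z)$.

Choose $\ep\in(0,1/4]$ with $r^{-4\ep}\le c$, and put $s=\ep m/2$. Write
$$
e^{sT_2}W(Z(T_2))^\ep=\Gamma^\ep\cdot r^{-\ep N(T_1)}\cdot e^{\ep m(T_2-T_1)}\cdot e^{sT_2}.
$$
H\"older's inequality with four equal exponents and \eqref{eq:round} give
\begin{equation}\label{eq:holder}
\EE\big[e^{sT_2}W(Z(T_2))^\ep\big]\le C\big(c^n+\log W(z)\big)^{1/2}\big(c^nW(z)\big)^{\ep/2}.
\end{equation}
For $n=0$, the right-hand side is at most $\frac12W(z)^\ep+C_1$ for some constant $C_1\ge1$.

\smallskip
{\it Step 3. Repeating rounds.} Every round after the first starts with an empty queue. Call a round successful if it starts with an empty queue and the Poisson process of rate $\ol$ has no point in its first $\varsigma$ time units. In that case $T_2=\varsigma$, and $X(T_2)\sim\delta_0\otimes\varphi$ independently of $T_2$. From $(0,z)$, the success probability is $\EE_ze^{-\ol\varsigma}\ge W(z)^{-\ol/\gamma_1}$. It is at least some $p_0>0$ on $\{W^\ep\le4C_1\}$.

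Put $A=C_1/p_0$ and $\mathcal V=W^\ep+A$. Considering separately this set and its complement, we obtain from \eqref{eq:holder}
$$
\EE_{(0,z)}[\mathcal V(Z(T_2));\text{failure}]\le\tfrac34W(z)^\ep+A\le\frac{3/4+A}{1+A}\,\mathcal V(z).
$$
Also, $\EE_{(0,z)}[e^{sT_2}\mathcal V(Z(T_2))]\le C\mathcal V(z)$. Interpolating by H\"older's inequality, we find $s'\in(0,s)$ and $\vartheta<1$ such that
$$
\EE_{(0,z)}[e^{s'T_2}\mathcal V(Z(T_2));\text{failure}]\le\vartheta\,\mathcal V(z).
$$
Sum over the number of failed rounds, and use \eqref{eq:holder} for the first round. The end of the first successful round then has an exponential moment of order $s'$, from every $(n,z)$ with $W(z)<\infty$. The same holds from $\delta_0\otimes\varphi$, since $\varphi(\mathcal V)<\infty$.

The ends of successful rounds make $X$ regenerative in the wide sense. The cycle length has an absolutely continuous component, coming from an immediate success. A wide-sense regenerative process with a spread-out cycle length converges exponentially fast in total variation, provided that the cycle length and the delay have exponential moments; see \cite[Section VII.2]{Asm} and \cite[Chapter 10]{Thor}. Here the exponent and the limit law are the same for all $(n,z)$ with $W(z)<\infty$. These states have full $\Pi$-measure and $\Pi$ is invariant, so the limit is $\Pi$.
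\end{proof}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:block}}
Let $\mathbb Q$ be the law of the diffusion with the same noise and with drift
$$
g_0(y)=-2\tilde\Delta\,\frac\pi w\tan\frac{\pi y}w.
$$
This is Brownian motion conditioned to stay in $(-w/2,w/2)$. It never reaches the endpoints, and it is ergodic with stationary density $\frac2w\cos^2(\pi y/w)$. Under this density, $\tan^2(\pi y/w)$ has mean $1$ and $\sec^2(\pi y/w)$ has mean $2$. We have
$$
\partial_yg=2(2q-1)e(u)\sec^2\frac{\pi y}w,\qquad \frac{(g-g_0)^2}{4\tilde\Delta}=4q^2e(u)\tan^2\frac{\pi y}w.
$$
By \eqref{eq:profile}, their time averages over $[0,H]$ converge in $\mathbb Q$-probability to $\ell'(u)$ and $\mathcal C(u)$, respectively. Also, $\mathbb Q(|\xi(H)|<y_0)$ converges to a limit that is bounded below by some $3p_0>0$.

These limits are uniform in $u\in U$ and $|\xi(0)|\le y_0$. Indeed, rescaling space by $w$ and time by $w^2$ reduces all cases to a single diffusion started in $[-1/4,1/4]$. For these starting points, the hitting time of $0$ and the integral of $\sec^2$ up to that time are tight.

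On paths that stay in a compact subinterval, Girsanov's theorem gives
$$
\log\frac{\mathrm d\PP}{\mathrm d\mathbb Q}=\int_0^H\frac{g-g_0}{\sqrt{2\tilde\Delta}}\dd B^{\mathbb Q}-\int_0^H\frac{(g-g_0)^2}{4\tilde\Delta}\dd s.
$$
The stochastic integral has quadratic variation $O(H)$ in probability, so it is $o(H)$ in probability. Hence, for large $H$, the following event has $\mathbb Q$-probability at least $2p_0$: the last two conditions in \eqref{eq:block} hold, and the expression above is at least $-H(\mathcal C(u)+\ep/2)$.

Fix such an $H$ with $p_0e^{\ep H/2}\ge2$. Then choose $\delta$ so small that the first condition in \eqref{eq:block} fails with $\mathbb Q$-probability at most $p_0$. The $\PP$-probability of \eqref{eq:block} is at least $p_0e^{-H(\mathcal C(u)+\ep/2)}\ge2e^{-H(\mathcal C(u)+\ep)}$. \qed

\subsection{Two renewal lemmas}

\begin{lemma}\label{lem:hub}
Consider an irreducible positive recurrent chain with kernel $S^t$ and stationary law $\nu$. Let $\tau$ be the hitting time of a state $o$, and let $W(z)=\EE_ze^{\gamma\tau^a}$, where $a\in(0,1]$. If $\sum_{z\ne o}\nu(z)W(z)\le\nu(o)/2$, then
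$$
\norm{S^t(z,\cdot)-\nu}_{\TV}\le W(z)e^{-\gamma t^a}\quad\text{for all }z,t.
$$
\end{lemma}

\begin{proof}
Let $r$ be the total rate out of $o$, let $\psi$ be the law of the first jump from $o$, and put $h(t)=r\PP_\psi(\tau>t)$. Off $o$, the measure $\nu/\nu(o)$ is $r$ times the mean occupation measure of an excursion. Therefore
$$
\int_0^\infty e^{\gamma t^a}h(t)\dd t=\frac1{\nu(o)}\sum_{z\ne o}\nu(z)W(z)\le\frac12.
$$
Let $G(t)=\norm{\partial_tS^t(o,\cdot)}_{\TV}=r\norm{\psi S^t-S^t(o,\cdot)}_{\TV}\le r$. Decomposing $\psi S^t$ at $\tau$ gives
$$
G(t)\le h(t)+r\,\EE_\psi\Big[\int_{t-\tau}^tG(s)\dd s;\ \tau\le t\Big]\le h(t)+\int_0^th(s)G(t-s)\dd s.
$$
The weight $e^{\gamma t^a}$ is submultiplicative. So $x_T=\int_0^Te^{\gamma t^a}G(t)\dd t$ satisfies $x_T\le\frac12+\frac12x_T$, that is, $x_T\le1$. Hence $\norm{S^t(o,\cdot)-\nu}_{\TV}\le\int_t^\infty G\le e^{-\gamma t^a}$. For a general starting state, decompose at $\tau$ and use $t^a\le\tau^a+(t-\tau)_+^a$.
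\end{proof}

\begin{lemma}\label{lem:hit}
Consider an irreducible positive recurrent chain with kernel $P^t$ and stationary law $\Pi$. Let $\theta\in(0,1)$ and $0<c'<c$. If $d(t):=\norm{P^t(x,\cdot)-\Pi}_{\TV}=O(e^{-ct^\theta})$, then the hitting time of $x$ satisfies $\PP_\Pi(\tau_x>t)=O(e^{-c't^\theta})$.
\end{lemma}

\begin{proof}
Let $G(t)=\PP_\Pi(\tau_x>t)$. Stationarity gives $\Pi(x)=\EE_\Pi[P^{t-\tau_x}(x,x);\tau_x\le t]$, so
$$
\Pi(x)G(t)\le\EE_\Pi[d(t-\tau_x);\ \tau_x\le t].
$$
Put $A=\int_0^\infty e^{c't^\theta}d(t)\dd t<\infty$, and choose $\ep>0$ with $\ep A<\Pi(x)$. The weight $w(t)=\exp(\min(c't^\theta,\ep t))$ is submultiplicative and satisfies $w'\le\ep w$. Therefore, for every $T$,
$$
\Pi(x)\int_0^TwG\le A\,\EE_\Pi w(\tau_x\wedge T)\le A\Big(1+\ep\int_0^TwG\Big).
$$
It follows that $\int_0^\infty wG<\infty$. The claim follows because $G$ is nonincreasing and $w(t)=e^{c't^\theta}$ for large $t$.
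\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For the jump model, we have found the optimal power and the optimal constant in the convergence rate guaranteed by exponential or stretched exponential mixing of the idle environment. For the multiplicative model, exponential ergodicity is preserved.

Some questions remain. The environments in Theorem~\ref{thm:lower} use unbounded jump rates, and we make no claim that the constants $\gamma_n$ are uniform in $n$. A uniform bound on the jump rates, or uniform mixing over all levels, may improve the worst case. Theorem~\ref{thm:upper} is proved only for countable environments, so the diffusive model with queue-dependent domains in \cite[Section 3.4]{PSBS} is not covered. Finally, Theorem~\ref{thm:mult} does not identify the best exponent $\varkappa$.

\end{document}
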